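\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{innercustomlem}{Restatement of Lemma}
\newenvironment{customlem}[1]
  {\renewcommand\theinnercustomlem{#1}\innercustomlem}
  {\endinnercustomlem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\agr}{agr}

\newcommand{\inprod}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimality of the Johnson-Lindenstrauss lemma via random hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Larsen and Nelson that the
Johnson-Lindenstrauss lemma is optimal, even among nonlinear maps. For all
$n,d\ge 2$ and $0<\eps\le 1/2$, it produces $n$ points in $\R^d$ whose squared
distances can be preserved to within $1\pm\eps$ in $\R^m$ only if
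$$
m=\Omega\left(\min\{n,\ d,\ \eps^{-2}\lg(2+\eps^2n)\}\right).
$$
It thus also covers the extension by Alon and Klartag to the full range of
parameters.

The proof records on which side of each of a few random hyperplanes the embedded
points lie. These signs reveal much of the original point set, but in low
dimension only few sign patterns exist. No nets or Gaussian correlation
inequalities are needed.
\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional data begin by moving the data to a space of
lower dimension while nearly keeping its distances. For Euclidean data, the basic
tool is the {\em Johnson-Lindenstrauss (JL) lemma} \cite{JL84}. Throughout, $\lg$
is the logarithm to base two.

\begin{theorem}[JL lemma]
For $\eps\in(0,1/2)$, every $n$-point set $X\subset\R^d$ admits a map
$f:X\to\R^m$ with $m=O(\eps^{-2}\lg n)$ and
\begin{equation}
\forall x,y\in X,\quad (1-\eps)\|x-y\|_2^2\le\|f(x)-f(y)\|_2^2\le(1+\eps)\|x-y\|_2^2.
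\label{eqn:jl}
\end{equation}
\end{theorem}

Larsen and Nelson \cite{LN17} showed that this dimension cannot be improved. For
$\eps>\lg^{0.5001}n/\sqrt{\min\{n,d\}}$, they proved that some $n$-point subset of
$\R^d$ requires
\begin{equation}
m=\Omega(\eps^{-2}\lg(\eps^2n)). \label{eqn:ln}
\end{equation}
They also conjectured that for all parameters, the optimal dimension has order
$$
\mu:=\min\{n,\ d,\ \eps^{-2}\lg(2+\eps^2n)\}.
$$
The lower bound in this conjecture was proved by Alon and Klartag \cite{AK17}, and
the upper bound recently by Jain \cite{Jain26}.

\paragraph{Our Contribution}
We give a simpler proof of the lower bound, in its full range.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all integers
$n,d\ge2$ and all $\eps\in(0,1)$, there is an $n$-point set $X\subset\R^d$ for
which every map $f:X\to\R^m$ satisfying \eqref{eqn:jl} has
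$$
m\ \ge\ \frac{c\,\mu}{\lg(2/(1-\eps))}.
$$
In particular, $m=\Omega(\mu)$ for $\eps\le1/2$, or for $\eps$ below any other
fixed constant less than $1$.
\end{theorem}

In the range of \cite{LN17} we have
$\eps^{-2}\lg(\eps^2n)\le\eps^{-2}\lg n\le\min\{n,d\}$. Hence
$\mu\ge\eps^{-2}\lg(\eps^2n)$, and \eqref{eqn:ln} follows.\footnote{The range in
\cite{LN17} is written with right endpoint $1$, but the constant in \eqref{eqn:ln}
cannot be uniform as $\eps\to1$. Indeed, for a standard Gaussian vector $g$, the
ratio $|\inprod{g,x-y}|/\|x-y\|_2$ lies outside $[n^{-2},n]$ with probability less
than $2n^{-2}$. By a union bound, every $n$-point set has a map
$x\mapsto\inprod{g,x}/n$ into $\R^1$ satisfying \eqref{eqn:jl} with
$\eps=1-n^{-6}$.}

The idea is as follows. As in \cite{LN17}, we store $\Theta(\mu)$ random bits per
point in the angles of a point set, so that they survive any embedding satisfying
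\eqref{eqn:jl}. We then cut the target space $\R^m$ by $t=\Theta(\mu)$ random
hyperplanes. The fraction of hyperplanes separating two points estimates the angle
between them, so the cells containing the points reveal a constant fraction of the
stored bits. But for $m\le t$ there are at most $(et/m)^m$ cells. Therefore
$m\lg(et/m)=\Omega(t)$, which means $m=\Omega(t)$.

\subsection{Prior Work}

A volume argument in \cite{JL84} gives $m=\Omega(\lg n)$ for constant $\eps$, and
we reuse it for $\eps>1/32$. Alon \cite{Alon03} came within a factor $\lg(1/\eps)$
of the JL lemma, and Larsen and Nelson \cite{LN16} removed this factor for linear
maps. We know of two earlier works proving the tight bound for general maps. Both
show that a low-dimensional embedding would give an impossibly short encoding of a
point set. The obstacle for both is that rounding each point to an $\eps$-net costs
$\Theta(m\lg(1/\eps))$ bits, which again loses the factor $\lg(1/\eps)$.

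Larsen and Nelson \cite{LN17} overcome it with an encoding in two stages. They
round a $1/\lg(1/\eps)$ fraction of the points to a Euclidean net. The rounded
points define a section of a cube, and a covering of this convex body encodes the
other points. Small values of $d$ are handled by a further reduction, which invokes
the JL lemma itself.

Alon and Klartag \cite{AK17} estimate the number of well separated Gram matrices in
each dimension. They bound it from below using a random set that distinguishes all
pairs in a packing of the ball, and from above by a volume argument or by
randomized rounding. This suffices for $\eps\ge n^{-0.49}$. For smaller $\eps$,
which includes part of the range of \eqref{eqn:ln}, they add the Gaussian
correlation inequalities of Khatri, \v{S}id\'ak and Harg\'e.

We keep the encoding framework of \cite{LN17}, and our point sets are a block
version of theirs. Probing with many non-orthogonal vectors in low dimension, and
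analyzing a randomized encoding by Hoeffding's inequality, both appear in
\cite{AK17}. The simplification comes from two changes. First, every point is
encoded in the same way, by its cell, so the factor $\lg(1/\eps)$ never arises.
Second, our decoder only has to be right half of the time, so very small $\eps$
needs no additional tools.

The facts we use about hyperplanes are classical. The separation probability is
from Goemans and Williamson \cite{GW95}, and its use for sketching angles is due to
Charikar \cite{Charikar02}; see \cite{KOR00} for earlier sketches of this kind. The
count of cells goes back to Schl\"afli; see \cite{Cover65}. Both facts are used in
one-bit compressed sensing \cite{JLBB13}, and counting sign patterns is a well
known way to bound dimension from below \cite{AFR85}. We are not aware of an earlier
proof of the optimality of the JL lemma by these means.

\section{Preliminaries on Hyperplanes}

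Given $g_1,\dots,g_t\in\R^m$, define the {\em sketch} of $u\in\R^m$ by
$$
h(u):=(\sign\inprod{g_1,u},\dots,\sign\inprod{g_t,u}).
$$
A sketch in $\{-1,1\}^t$ names one of the cells cut out by the hyperplanes
$g_1^\perp,\dots,g_t^\perp$. Let $R(t,m)$ be the largest possible number of
distinct sketches in $\{-1,1\}^t$, over all choices of $g_1,\dots,g_t$. We include
the proofs of the two standard facts we need.

\begin{lemma}\label{lem:cells}
For $0<\rho\le1$ we have $R(t,m)\le\rho^{-m}(1+\rho)^t$. In particular, taking
$\rho=2^{-13}$,
$$
\lg R(t,m)\le 13m+t/5000.
$$
\end{lemma}

\begin{proof}
If $t=0$ or $m=0$, then $R(t,m)\le1$. Otherwise, suppose a string of $t-1$ signs
extends to a sketch in both ways. By convexity, it is also attained on
$g_t^\perp\cong\R^{m-1}$. Hence $R(t,m)\le R(t-1,m)+R(t-1,m-1)$, and the bound
follows by induction.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $u,v\in\R^m$ be nonzero, with angle $\angle(u,v)\in[0,\pi]$, and let $g$ be a
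standard Gaussian vector. Then $\sign\inprod{g,u}\ne\sign\inprod{g,v}$ with
probability $\angle(u,v)/\pi$.
\end{lemma}

\begin{proof}
This is clear for collinear $u,v$. Otherwise, the projection of $g$ to their plane
has a uniform direction, and the signs differ on two sectors of angle $\angle(u,v)$
each.
\end{proof}

We also use Hoeffding's inequality \cite{Hoeffding63}: the average of $t$
independent random variables in $[-1,1]$ exceeds its mean by at least $\gamma>0$
with probability at most $e^{-\gamma^2t/2}$, and likewise for the lower tail. It
implies that for each integer $b\ge1$ there are $2^b$ unit vectors
\begin{equation}
z_1,\dots,z_{2^b}\in\R^{12b}\quad\text{with}\quad \inprod{z_i,z_j}\le 1/2
\text{ for all } i\ne j. \label{eqn:code}
\end{equation}
Indeed, for normalized random sign vectors, each pair fails with probability at
most $e^{-3b/2}<4^{-b}$.

\section{Lower Bound Proof}

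Fix integers $k\ge1$ and $b\ge4$, and suppose that $\eps\le1/(32\sqrt k)$. Put
$N=2^b$ and $Q=kN$. We show that some set of at most $2Q+1$ points in $\R^{12kb}$
requires
\begin{equation}
m\ge kb/208. \label{eqn:goal}
\end{equation}
The values of $k$ and $b$ are chosen at the end. The main case to have in mind is
$k=\Theta(\eps^{-2})$ and $b=\Theta(\lg(\eps^2n))$.

Split the coordinates of $\R^{12kb}$ into $k$ blocks of length $12b$. For $a\in[k]$
and $i\in[N]$, let $x_{a,i}$ equal the vector $z_i$ of \eqref{eqn:code} in block
$a$, and zero elsewhere. For a word $w\in[N]^k$, let
$$
y_w:=(z_{w_1},\dots,z_{w_k})/\sqrt k.
$$
These are all unit vectors, and
\begin{equation}
\inprod{y_w,x_{a,w_a}}=\frac1{\sqrt k},\qquad
\inprod{y_w,x_{a,i}}\le\frac1{2\sqrt k}\quad\text{for } i\ne w_a. \label{eqn:gap}
\end{equation}
For each array $W\in[N]^{Q\times k}$, let $P_W$ consist of the origin, the $Q$
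vectors $x_{a,i}$, and the vectors $y_w$ for the $Q$ rows $w$ of $W$. It does no
harm if some of these points coincide.

Assume that every $P_W$ has a map $f_W:P_W\to\R^m$ satisfying \eqref{eqn:jl}. We
must deduce \eqref{eqn:goal}. Fix one such map for each $W$, translated so that
$f_W(0)=0$. These maps nearly preserve cosines, by a routine calculation that we
defer to Section~\ref{sec:angles}.

\begin{lemma}\label{lem:angles}
Let $x,y$ be unit vectors, and let $f$ satisfy \eqref{eqn:jl} on $\{0,x,y\}$ with
$f(0)=0$. Then $f(x)$ and $f(y)$ are nonzero, and
$|\cos\angle(f(x),f(y))-\inprod{x,y}|\le4\eps$.
\end{lemma}

The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$. So by \eqref{eqn:gap} and
Lemma~\ref{lem:angles}, for every row $w$ of $W$, every $a\in[k]$ and every
$i\ne w_a$,
\begin{equation}
\angle\bigl(f_W(y_w),f_W(x_{a,i})\bigr)-\angle\bigl(f_W(y_w),f_W(x_{a,w_a})\bigr)
\ \ge\ \frac1{2\sqrt k}-8\eps\ \ge\ \frac1{4\sqrt k}. \label{eqn:anglegap}
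\end{equation}

\paragraph{Encoding Argument}
Draw $t=300kb$ independent standard Gaussian vectors $g_1,\dots,g_t\in\R^m$. Encode
$W$ by listing $2Q$ sketches: first the $h(f_W(x_{a,i}))$ in a fixed order, and
then the $h(f_W(y_w))$ row by row. Almost surely these all lie in $\{-1,1\}^t$, for
every $W$. Once the Gaussian vectors are drawn, there are thus at most
$R(t,m)^{2Q}$ possible encodings.

\paragraph{Decoding Algorithm}
To guess the entry $w_a$ of a row $w$, output the $i\in[N]$ for which
$h(f_W(x_{a,i}))$ is closest to $h(f_W(y_w))$ in Hamming distance, taking the least
such $i$ in case of a tie. This uses only the encoding. Call the array of guesses
$\widehat W$.

For any fixed $W$, each guess is correct with probability at least $1/2$. To see
this, fix $i\ne w_a$. The Hamming distance for $i$ minus that for $w_a$ is a sum of
$t$ independent variables in $\{-1,0,1\}$, one per hyperplane. By
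Lemma~\ref{lem:separate} and \eqref{eqn:anglegap}, each has mean at least
$1/(4\pi\sqrt k)$. By Hoeffding's inequality, the sum is nonpositive with
probability at most
$$
\exp\left(-\frac{t}{32\pi^2k}\right)\le e^{-0.9b}\le N^{-5/4}.
$$
A union bound over $i$ shows that the guess is wrong with probability at most
$N^{-1/4}\le1/2$.

\paragraph{Analysis}
Let $W$ now be uniformly random and independent of $g_1,\dots,g_t$, and write
$\agr(V,W)$ for the number of entries in which two arrays agree. We have just shown
that $\E\agr(\widehat W,W)\ge Qk/2$. In contrast, any fixed array $V$ satisfies
$$
\E N^{\agr(V,W)}=(2-1/N)^{Qk}\le2^{Qk},
$$
since the entries agree independently with probability $1/N$. Given
$g_1,\dots,g_t$, the output $\widehat W$ lies in a fixed set of at most
$R(t,m)^{2Q}$ arrays $V$. Using Jensen's inequality and then summing over this set,
we get
$$
N^{Qk/2}\ \le\ \E N^{\agr(\widehat W,W)}\ \le\ R(t,m)^{2Q}\,2^{Qk}.
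$$
Take logarithms and divide by $2Q$. Since $b\ge4$, Lemma~\ref{lem:cells} gives
$$
\frac{kb}8\ \le\ \frac{k(b-2)}4\ \le\ \lg R(t,m)\ \le\ 13m+\frac{kb}{16}.
$$
This proves \eqref{eqn:goal}.

\paragraph{Handling All Values of $n$, $d$ and $\eps$}
We now deduce Theorem~\ref{thm:main}. It suffices to find a hard set of at most $n$
points in at most $d$ dimensions, since we may add points and zero coordinates. We
may also assume $\mu\ge1024$, since otherwise the trivial bound $m\ge1$ suffices.

If $\eps\le1/32$, put $\kappa=\min\{\mu,\eps^{-2}\}\ge1024$ and
$$
k=\lfloor\kappa/1024\rfloor,\qquad b=3+\lfloor\mu/\kappa\rfloor.
$$
Then $k\ge1$, $b\ge4$, $\eps\le1/(32\sqrt k)$, and $\mu/2048\le kb\le\mu/256$. In
particular $12kb\le d$. Moreover $\mu/\kappa=\max\{1,\eps^2\mu\}\le\lg(2+\eps^2n)$,
so
$$
Q=k2^b\le\frac{\kappa(2+\eps^2n)}{128}\le\frac{3n}{128},
$$
and $2Q+1\le n$. Thus \eqref{eqn:goal} applies and gives $m=\Omega(\mu)$.

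If $\eps>1/32$, take the vectors \eqref{eqn:code} with
$b=\lfloor\min\{d/12,\lg n\}\rfloor=\Omega(\mu)$. Their distances lie in $[1,2]$.
The open balls of radius $\sqrt{1-\eps}/2$ around their images are therefore
disjoint, and lie in one ball of radius $4$. Comparing volumes gives
$2^b\le(8/\sqrt{1-\eps})^m$, so $m\ge b/(3\lg(2/(1-\eps)))$. This completes the
proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:angles}}\label{sec:angles}

\begin{customlem}{\ref{lem:angles}}
Let $x,y$ be unit vectors, and let $f$ satisfy \eqref{eqn:jl} on $\{0,x,y\}$ with
$f(0)=0$. Then $f(x)$ and $f(y)$ are nonzero, and
$|\cos\angle(f(x),f(y))-\inprod{x,y}|\le4\eps$.
\end{customlem}

\begin{proof}
In the identity $2\inprod{x,y}=\|x\|_2^2+\|y\|_2^2-\|x-y\|_2^2$, applying $f$
changes the three terms on the right by at most $\eps$, $\eps$ and $4\eps$. Hence
$|\inprod{f(x),f(y)}-\inprod{x,y}|\le3\eps$. Also, $\|f(x)\|_2\|f(y)\|_2$ lies in
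$[1-\eps,1+\eps]$. So both vectors are nonzero, and $\inprod{f(x),f(y)}$ is within
$\eps$ of $\cos\angle(f(x),f(y))$.
\end{proof}

\end{document}
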